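# The Log-Star Price of Nested Vertex Deletions in Correlation Clustering under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Correlation Clustering on general graphs, each pair of vertices is labeled ⟨+⟩, labeled ⟨−⟩, or missing, and one seeks a partition that disagrees with the fewest labels. Zhou, Zhang and Guo gave an FPT constant-factor approximation for graphs that become complete after deleting $k$ vertices. Since the components of the ⟨+⟩ edges can be clustered separately, it is natural to allow $r$ rounds of deletions. Each round removes at most $k$ vertices from every such component, until all components are complete.

We show that the constant factor does not survive this extension. Assuming the Unique Games Conjecture, for every large fixed $r$ it is NP-hard to approximate the problem within $\Omega(\sqrt{\log^* r})$, even for $k=1$. The same proof shows that for every constant $C$, approximating Multicut within $C$ is Unique-Games hard on graphs of some fixed treedepth. The iterated logarithm is the right scale: given the deletions, a randomized algorithm that is FPT in $k+r$ achieves the factor $O((1+\log^* r)^6)$.

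**Keywords:** Clustering with partial information · Parameterized approximation · Hardness of approximation · Multicut · Treedepth.

## 1 Introduction

Correlation Clustering, due to Bansal, Blum and Chawla [1], asks for a partition of the vertices of a graph whose edges are labeled ⟨+⟩ or ⟨−⟩. We pay for each ⟨+⟩ edge between clusters and for each ⟨−⟩ edge inside a cluster. On complete graphs, the problem has constant-factor approximations. Van Zuylen and Williamson [24] gave a deterministic 3-approximation, and recent preprints reach $1.387$ and below [13, 26].

On general graphs, the problem is equivalent to Multicut and has an $O(\log n)$-approximation [5, 11]. Every constant factor is NP-hard under the Unique Games Conjecture (UGC) [6]. Zhou, Zhang and Guo [25] therefore parameterized the problem by its "distance from approximability". If deleting $k$ *bad* vertices leaves a complete graph, they obtain a factor independent of $k$ in $2^{O(k^3)}\mathrm{poly}(n)$ time. They ask which other distance parameters can be treated in this way.

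The structure of the ⟨+⟩ edges has mostly been studied in the language of Multicut. Garg, Vazirani and Yannakakis [14] gave a 2-approximation on trees. Stars already encode Vertex Cover, so the factor $2-\varepsilon$ is hard [14, 17, 21]. Friedrich et al. [12] gave an $O(\log w)$-approximation for treewidth $w$. For the related Sparsest Cut problem, a running time that depends on $w$ buys the factor 2 for every $w$ [9, 15]. As far as we know, the literature contains no such algorithm for Multicut, and no hardness beyond the factor 2 at fixed treewidth.

**Our contributions.** The algorithm of [25] uses two operations: it disposes of a few bad vertices, and it solves the components of the ⟨+⟩ edges separately. We study what happens when these operations alternate for $r$ rounds, with at most $k$ deletions per component and round. The setting of [25] has $r=1$. For $k=1$, the number $r$ is an elimination distance [3] to complete graphs, with connectivity measured in the ⟨+⟩ edges. It never exceeds the parameter of [25].

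- Assuming the UGC, for every large fixed $r$ it is NP-hard to approximate Correlation Clustering within $\Omega(\sqrt{\log^* r})$, even if $k=1$ and only single vertices remain at the end (Theorem 1). Hence, unless P = NP, no algorithm with running time $n^{f(r)}$ has a constant factor. The same holds for Multicut parameterized by treedepth or treewidth.
- Given the deletions, a randomized algorithm achieves the factor $O((1+\log^* r)^6)$ in time $2^{O(kr\log(kr+1))}\mathrm{poly}(n)$, both in expectation (Theorem 2).

Under the UGC, the approximation threshold for $r$ rounds is thus $(\log^* r)^{\Theta(1)}$. A proof of the UGC has been posted by OpenAI [20]. Granting that preprint, our hardness results are plain NP-hardness results.

## 2 Preliminaries

Let $G$ be an unweighted graph on $n$ vertices with *positive* edges, labeled ⟨+⟩, and *negative* edges, labeled ⟨−⟩. We write $G^{\langle+\rangle}$ for the graph of positive edges. A *mistake* of a clustering is a positive edge between clusters or a negative edge inside a cluster. The minimum number of mistakes is $\mathrm{opt}(G)$. Splitting each cluster into its components in $G^{\langle+\rangle}$ creates no mistake, so we may assume that optimal clusters are connected in $G^{\langle+\rangle}$.

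An *$(r,k)$-decomposition* of $G$ is a rooted tree with an empty root, whose other nodes form a partition of $V(G)$, such that:

1. every inner node has at most $k$ vertices and depth at most $r$;
2. every leaf induces a complete subgraph of $G$;
3. the ends of every positive edge lie in the same node, or in two nodes of which one is an ancestor of the other.

The root has depth 0, and every node counts as its own ancestor. Negative edges between different nodes are unrestricted. If $k=1$ and all leaves are single vertices, then $G^{\langle+\rangle}$ has treedepth at most $r+1$.

Let $C$ be connected in $G^{\langle+\rangle}$, and let $x$ be a node of minimum depth that meets $C$. A positive edge leaving the subtree of $x$ ends in a proper ancestor of $x$. So $C$ lies in that subtree, and we call $x$ the *top node* of $C$.

Set $[m]=\{1,\dots,m\}$ and $t^+=\max(t,0)$. For a tuple $l$ of integers, let $\mathrm{span}(l)=\{\min l,\dots,\max l\}$, and let $l_{-j}$ be $l$ without its $j$-th entry. We use two known results.

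**Fact 1** (Bansal and Khot [2]). *Assume the UGC. For every $\varepsilon>0$, it is NP-hard to distinguish graphs $H$ with two disjoint independent sets, each of size at least $(\frac12-\varepsilon)|V(H)|$, from graphs $H$ whose independent sets all have size at most $\varepsilon|V(H)|$.*

**Fact 2** (Kleinberg and Tardos [18]). *Given probability vectors $y_u$ on a finite set, one can sample labels $\varphi(u)$ in expected polynomial time so that each $\varphi(u)$ has distribution $y_u$ and $\Pr[\varphi(u)\ne\varphi(v)]\le\|y_u-y_v\|_1$ for all $u,v$.*

## 3 The Lower Bound

The idea is as follows. We build a gadget whose vertices are Boolean functions of variables $x_1,\dots,x_M$, each using only an interval of the variables. Evaluating all functions at one point cuts little weight. Choosing one index from each function's interval always cuts much more.

We then copy the gadget along all root paths of a tree and use Fact 1 to place negative edges between the branches. In the first case of Fact 1, the cheap evaluations fit together. In the second case, the top node of a cluster acts as a choice of an index.

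### 3.1 Hide an Interior Point

We need a random tuple such that $d$ players, each missing one entry, cannot agree on a point in its span. The distribution is adapted from the lower bound of Bun, Nissim, Stemmer and Vadhan [4] for the differentially private interior point problem.

**Lemma 1.** *For every $d\ge1$, there are an integer $M_d$ with $\log^*M_d=O(d)$ and a distribution $\mathcal D_d$ on $[M_d]^d$, with rational probabilities, that has the following property. For each $j$ and $l_{-j}$, let $P_j(\cdot\mid l_{-j})$ be a nonnegative vector on $[M_d]$ with sum at most 1. Then*
$$\mathbb E_{l\sim\mathcal D_d}\sum_{m\in\mathrm{span}(l)}\ \min_j P_j(m\mid l_{-j})\ \le\ \frac12-2^{-d-1}.$$

*Proof.* For $d=1$, take $M_1=4$ and the uniform distribution.

For the step from $d$ to $d+1$, put $B=2^{d+2}$ and $M_{d+1}=B^{M_d}$. Identify $[M_{d+1}]$ with the strings of length $M_d$ over $[B]$, in lexicographic order. Since $M_{d+1}\le2^{2^{M_d}}$, we have $\log^*M_d=O(d)$.

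Sample $l\sim\mathcal D_d$ and independent uniform strings $y_0,s_1,\dots,s_d$. For $i\in[d]$, let $y_i$ agree with $y_0$ in the first $l_i-1$ positions and with $s_i$ elsewhere. Let $\mathcal D_{d+1}$ be the distribution of $y=(y_0,\dots,y_d)$.

For a string $m$, let $\kappa(m)$ be one plus the length of its longest common prefix with $y_0$. All $y_i$ share a prefix of length $\min l-1$, so every $m\in\mathrm{span}(y)$ has $\kappa(m)\ge\min l$. We split the sum into two parts.

If $\kappa(m)>\max l$, then $m$ agrees with $y_0$ in position $\max l$. This symbol of $y_0$ is uniform given $l,y_1,\dots,y_d$. Bounding the minimum by $P_0(m\mid y_{-0})$, we see that these strings contribute at most $1/B$ in expectation.

The remaining strings have $\kappa(m)\in\mathrm{span}(l)$. They contribute at most
$$\sum_{t\in\mathrm{span}(l)}\min_{j\in[d]}P'_j(t),\qquad\text{where }P'_j(t)=\sum_{m:\,\kappa(m)=t}P_j(m\mid y_{-j}).$$
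For fixed $y_0,s_1,\dots,s_d$, the vector $P'_j$ depends only on $l_{-j}$. By induction, the expectation of this part is at most $\frac12-2^{-d-1}$. Adding $1/B$ completes the step. ∎

### 3.2 Build the Gadget

Fix $d\ge2$ and put $M=M_d$. Each vertex $g$ of the gadget has an interval $I(g)=\{a_g,\dots,b_g\}\subseteq[M]$ and a function $\{\pm1\}^M\to\{\pm1\}$, also denoted by $g$. The function depends only on the coordinates in $I(g)$, and it is *odd*, that is, $g(-x)=-g(x)$.

Our functions are thresholds of sums whose table entries are perturbed independently, and we compare tables that differ in one entry. These two devices also appear in OpenAI's reduction for Min-UnCut [22]. The contrast between one bounded summand and a sum of size $\sqrt d$ is also used in [21].

Put $N=2^d$, $T=6dN$ and $Q=\{q\in\{\pm1\}^d:q_1=1\}$. We use four independent random variables:

- $l\sim\mathcal D_d$;
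- $c$, uniform in $\{0,\dots,T-1\}^d$;
- $z$, uniform in $\{-N,\dots,N\}^Q$;
- $z'$, uniform in $\{-N-1,\dots,N+1\}^Q$.

Define the table $y_{c,z}\in\mathbb Z^Q$ by $y_{c,z}(q)=\langle c,q\rangle+z(q)$. Let $c^{j\leftarrow t}$ be $c$ with its $j$-th entry set to $t$. Write $x_l=(x_{l_1},\dots,x_{l_d})$, let $e_q$ and $e_j$ denote unit vectors, and put $\mathrm{sgn}(0)=1$.

**Construction `gadget`**

Input: an integer $d\ge2$.

Output: a weighted multigraph $\Gamma$, consisting of the edges in Steps 3 and 4 and their ends.

1. A *table vertex* $(l,y)$, with $y\in\mathbb Z^Q$, has interval $\mathrm{span}(l)$ and function $x\mapsto x_{l_1}\,\mathrm{sgn}\,y(x_{l_1}x_l)$.
2. A *port vertex* $(j,l_{-j},c_{-j})$ has interval $\mathrm{span}(l_{-j})$. Its function is the sign of $\sum_{i\ne j}c_ix_{l_i}$. If this sum is zero, the value is $x_{l_i}$ for the least $i\ne j$.
3. For each $q\in Q$ and each outcome $(l,c,z')$, add a *table edge* between $(l,y_{c,z'})$ and $(l,y_{c,z'}+e_q)$. Its weight is $T$ times the probability of the outcome.
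4. For each $j\in[d]$ and each outcome $(l,c,z)$, add a *port edge* between $(j,l_{-j},c_{-j})$ and $(l,y_{c^{j\leftarrow0},z})$. Its weight is the probability of the outcome.

All these functions are odd. There are at most $M^d\cdot2^{2^{O(d)}}$ vertices, so $\log^*|V(\Gamma)|=O(d)$. For a map $\lambda$ on $V(\Gamma)$, let $\mathrm{cut}(\lambda)$ be the total weight of the edges whose ends receive different values.

**Lemma 2.** *For every $x\in\{\pm1\}^M$, the map $g\mapsto g(x)$ has cut at most $3/\sqrt{d-1}$.*

*Proof.* We first claim that a signed sum of at least $d-1$ of the $c_i$ takes any given value with probability at most
$$p=\frac{2}{T\sqrt{d-1}}.$$
Write $c_i=\frac T2b_i+c_i'$, where $b_i$ is a fair bit and $c'_i$ is uniform in $\{0,\dots,\frac T2-1\}$. The signed sum of the $c'_i$ has the required residue modulo $T/2$ with probability $2/T$. Given the $c_i'$, the signed sum of the $b_i$ must then take one specific value. It is a shifted binomial variable, so this has probability at most $1/\sqrt{d-1}$.

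Now condition on $l$. A table edge is cut only if $q=x_{l_1}x_l$ and $y_{c,z'}(q)=-1$. These edges contribute at most $Tp$. A port edge with index $j$ is cut only if $|\sum_{i\ne j}c_ix_{l_i}|\le N$. These edges contribute at most $d(2N+1)p\le Tp/2$. ∎

The next lemma rests on the fact that the same table edges serve all $d$ ports.

**Lemma 3.** *If $\lambda(g)\in I(g)$ for every $g\in V(\Gamma)$, then $\mathrm{cut}(\lambda)\ge1/8$.*

*Proof.* Put $P_j(m\mid l_{-j})=\Pr_c[\lambda(j,l_{-j},c_{-j})=m]$. Fix $l$, and let $\mathrm{cut}_l$ be the cut weight of the edges created for $l$, divided by the probability of $l$. Thus $\mathrm{cut}(\lambda)=\mathbb E_l\,\mathrm{cut}_l$.

For $m\in\mathrm{span}(l)$, let $f_m(y)$ be the indicator of $\lambda(l,y)=m$. Define
$$F_m(c)=\mathbb E_zf_m(y_{c,z}),\qquad B_m(c)=\sum_{q\in Q}\mathbb E_{z'}\bigl|f_m(y_{c,z'})-f_m(y_{c,z'}+e_q)\bigr|.$$
We claim that for every $j$ and every $c$ with $c_j\ge1$,
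$$|F_m(c)-F_m(c-e_j)|\le2B_m(c).\tag{1}$$

The tables $y_{c,z}$ and $y_{c-e_j,z}$ differ by $\pm1$ in every entry. Change the entries one at a time, in a fixed order. The step that changes entry $q$ joins $y_{c,z+s}$ and $y_{c,z+s}+e_q$, for some $s\in\{-1,0,1\}^Q$ that does not depend on $z$. The probability of any value of $z+s$ exceeds its probability under $z'$ by a factor of at most
$$\Bigl(\frac{2N+3}{2N+1}\Bigr)^{|Q|}\le e^{1/2}<2.$$
Summing over the steps proves (1).

Telescoping (1) gives $|F_m(c)-F_m(c^{j\leftarrow0})|\le2\sum_{t=0}^{T-1}B_m(c^{j\leftarrow t})$. Averaging over $c$ gives
$$\mathbb E_cF_m(c^{j\leftarrow0})\ \ge\ \mathbb E_cF_m(c)-2T\,\mathbb E_cB_m(c).$$
The right side does not depend on $j$.

Let $A_{j,m}$ be the probability, given $l$, that exactly one end of a random port edge with index $j$ receives the value $m$. Then $P_j(m\mid l_{-j})\ge\mathbb E_cF_m(c^{j\leftarrow0})-A_{j,m}$. Therefore
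$$\min_jP_j(m\mid l_{-j})\ \ge\ \mathbb E_cF_m(c)-2T\,\mathbb E_cB_m(c)-\sum_jA_{j,m}.$$

Sum this over $m\in\mathrm{span}(l)$. The first terms add up to 1, because $\lambda(l,y)\in\mathrm{span}(l)$. Each cut edge is counted for at most two values of $m$. Hence
$$\sum_{m\in\mathrm{span}(l)}\min_jP_j(m\mid l_{-j})\ \ge\ 1-4\,\mathrm{cut}_l.$$
By Lemma 1, the left side has expectation at most $1/2$. ∎

### 3.3 Copy the Gadget along a Tree

Let $h=|V(\Gamma)|$, and let $w(\Gamma)$ be the total edge weight. Choose a constant $\varepsilon>0$ with
$$2\varepsilon M\,w(\Gamma)\le\frac1{\sqrt{d-1}}\qquad\text{and}\qquad h^2M\varepsilon\le\frac12.\tag{2}$$
We first build an instance with weighted positive edges and *hard* negative edges, whose ends must be separated. This is an instance of Multicut.

**Construction `tree_of_copies`**

Input: a graph $H$.

Output: a weighted instance $G'$.

1. The vertices are the tuples $(g;v_1,\dots,v_{b_g})$ with $g\in V(\Gamma)$ and $v_t\in V(H)$. For $v\in V(H)^M$, write $g[v]=(g;v_1,\dots,v_{b_g})$.
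2. For each edge $gg'$ of $\Gamma$, of weight $w$, and each $v\in V(H)^M$, add a positive edge $g[v]\,g'[v]$ of weight $w/|V(H)|^M$.
3. Add a hard negative edge $g[v]\,g[v']$ whenever $v_t=v'_t$ for all $t<a_g$ and $v_tv'_t\in E(H)$ for all $t\in I(g)$.

For fixed $d$, this takes polynomial time. Order $V(\Gamma)$ as $g_1,\dots,g_h$ by nondecreasing $b_g$. Make $g_{i-1}[v]$ the parent of $g_i[v]$, and attach the vertices $g_1[v]$ to an empty root. For each $v$, all vertices $g[v]$ lie on one root path. So every positive edge joins a vertex to one of its ancestors.

**Lemma 4.** *If $H$ has two disjoint independent sets of size at least $(\frac12-\varepsilon)|V(H)|$ each, then $\mathrm{opt}(G')\le4/\sqrt{d-1}$.*

*Proof.* Let $\chi$ be $+1$ on the first set, $-1$ on the second, and undefined elsewhere. If $\chi$ is defined on $v_1,\dots,v_{b_g}$, give $g[v]$ the color obtained by evaluating $g$ at $x_t=\chi(v_t)$. The two color classes are clusters, and every other vertex is a singleton.

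Suppose both ends of a negative edge are colored. Then $\chi(v'_t)=-\chi(v_t)$ for all $t\in I(g)$. Since $g$ is odd, the colors differ. So all negative edges are respected.

For all but a $2\varepsilon M$ fraction of the tuples $v$, every $\chi(v_t)$ is defined, and Lemma 2 applies to the copy of $\Gamma$ at $v$. The cost is at most $3/\sqrt{d-1}+2\varepsilon M\,w(\Gamma)$, and (2) gives the claim. ∎

For the other case we need a standard splitting argument for graph products (compare [23]). In $H_1\times H_2$, two pairs are adjacent if they are adjacent in both coordinates. Let $i(H)$ be the largest fraction of $V(H)$ that forms an independent set.

**Lemma 5.** $i(H_1\times H_2)\le i(H_1)+i(H_2)$.

*Proof.* Let $A$ be independent. Let $A_1$ consist of the pairs $(u,v)\in A$ for which no neighbor $v'$ of $v$ has $(u,v')\in A$. For fixed $u$, the set $\{v:(u,v)\in A_1\}$ is independent in $H_2$.

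For fixed $v$, the set $\{u:(u,v)\in A\setminus A_1\}$ is independent in $H_1$. Indeed, suppose it contains adjacent vertices $u,u'$. Then $A$ contains a pair $(u,v')$ with $v'$ adjacent to $v$, and this pair is adjacent to $(u',v)$. ∎

**Lemma 6.** *If $i(H)\le\varepsilon$, then $\mathrm{opt}(G')\ge1/16$.*

*Proof.* Take an optimal clustering whose clusters are connected by positive edges. The top node of the cluster of $g[v]$ is an ancestor of $g[v]$, so it has the form $g'[v]$. Set $\lambda_v(g)=b_{g'}$. Then $\lambda_v(g)\le b_g$.

If $\lambda_v(g)<a_g$, then $g[v]$ shares a cluster with $g'[v]$ for some $g'$ with $b_{g'}<a_g$. Fix such a pair $g,g'$, and fix $v_1,\dots,v_{a_g-1}$. This determines the vertex $g'[v]$. By Step 3, the tuples $(v_t)_{t\in I(g)}$ for which $g[v]$ lies in its cluster form an independent set in a product of at most $M$ copies of $H$. By Lemma 5, they have density at most $M\varepsilon$.

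Take a union bound over the pairs $g,g'$ and apply (2). For at least half of all $v$, we have $\lambda_v(g)\in I(g)$ for every $g$, and hence $\mathrm{cut}(\lambda_v)\ge1/8$ by Lemma 3. Vertices with different values of $\lambda_v$ lie in different clusters. So the cost is at least $\mathbb E_v\,\mathrm{cut}(\lambda_v)\ge1/16$. ∎

The lower bound now follows.

**Theorem 1.** *Assume the UGC. There is a constant $c_0>0$ such that, for every sufficiently large fixed $r$, it is NP-hard to approximate Correlation Clustering within $c_0\sqrt{\log^*r}$ on unweighted graphs given with an $(r,1)$-decomposition whose leaves are single vertices. The same factor is NP-hard for unweighted Multicut on graphs of treedepth at most $r+1$.*

*Proof.* Since $\log^*|V(\Gamma)|=O(d)$, we can choose $d=\Omega(\log^*r)$ with $h\le r$. By Fact 1 and Lemmas 4 and 6, it is NP-hard to approximate $\mathrm{opt}(G')$ within any factor below $\sqrt{d-1}/64$.

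It remains to remove the weights. Scale the positive weights to integers, which are polynomially bounded, and let $W$ exceed their sum. Replace each positive edge of weight $w$ by $w$ paths of two positive edges. Replace each hard negative edge by $W$ paths of one positive and one negative edge.

Given the clusters of its ends, a path of the first kind costs 1 if the ends are separated and 0 otherwise, when its middle vertex is placed optimally. For the second kind it is the other way round. Violating a hard edge thus costs more than separating all original vertices. So the new optimum is the scaled value of $\mathrm{opt}(G')$.

Attach each middle vertex as a leaf below its deepest positive neighbor. This gives the required decomposition. For Multicut, replace only the positive edges and keep the negative edges as terminal pairs. ∎

## 4 An Algorithm with a Polynomially Related Factor

We now show that Theorem 1 is tight up to the exponent of $\log^*r$. Fix an $(r,k)$-decomposition of $G$ with $r,k\ge1$.

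We first sample cluster labels from the root downwards, as is done for Sparsest Cut in [7, 15]. This treats positive edges well, but the ends of a negative edge may receive the same label in different branches. We therefore keep a vertex only if its label is predictable from some level onwards, and we group it only with vertices in the same subtree at that level. The one nonconstant loss comes from choosing this level consistently for neighboring vertices.

### 4.1 Sample Labels from a Linear Program

For an inner node $x$, let $V_x$ be the set of vertices in its ancestors, so $|V_x|\le kr$. A *labeling* gives each vertex of $x$ a label in $V_x$. It gives each vertex of a leaf with parent $x$ a label in $V_x\cup\{\bot\}$. A *state* of $x$ is a labeling of $V_x$.

The linear program has a variable $p_x(\sigma)\ge0$ for each inner node $x$ and state $\sigma$. The root's only variable equals 1. For each inner child of $x$, the variables of the states extending $\sigma$ sum to $p_x(\sigma)$. For each vertex $u$ in a leaf with parent $x$, there are variables $p_u(\sigma,a)\ge0$ with $\sum_ap_u(\sigma,a)=p_x(\sigma)$.

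More generally, let $u$ lie in the subtree of an inner node $x$. The intended probability that $x$ has state $\sigma$ and $u$ has label $a$ is a sum of variables, which we also denote by $p_u(\sigma,a)$. We minimize $\sum_eL_e$, where $L_e$ is defined for $e=uv$ as follows.

- If $e$ is positive, $u$ is in an inner node $x$, and $v$ is in the subtree of $x$, then $L_e=\sum_\sigma\bigl(p_x(\sigma)-p_v(\sigma,\sigma(u))\bigr)$.
- If $e$ is positive and lies inside a leaf, then $L_e=\frac12\sum_{\sigma,a}|p_u(\sigma,a)-p_v(\sigma,a)|$, where $\sigma$ ranges over the states of the parent.
- If $e$ is negative and $x$ is the deepest inner node whose subtree contains both ends, then $L_e=\sum_\sigma\sum_{a\in V_x}\bigl(p_u(\sigma,a)+p_v(\sigma,a)-p_x(\sigma)\bigr)^+$.

The optimum is at most $\mathrm{opt}(G)$. To see this, take an optimal clustering with connected clusters. Label each cluster by one of its vertices in its top node, or by $\bot$ if that node is a leaf. In the resulting integral solution, each $L_e$ is 0 or 1, and it is 1 only for a mistake.

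From an optimal solution, sample a labeling $\varphi$ from the root downwards. Given the state of a node, treat its children independently, using the conditional probabilities for inner nodes and Fact 2 for leaves. Let $D$ be the shortest-path distance in $G^{\langle+\rangle}$ with edge lengths $2L_e$. By the union bound along a path, all $u,v$ satisfy
$$\Pr[\varphi(u)\ne\varphi(v)]\le D(u,v).\tag{3}$$

For $0\le t\le r+1$, let $\mathcal F_t$ be generated by the labels in nodes of depth at most $t$. Put $Y^u_t(a)=\Pr[\varphi(u)=a\mid\mathcal F_t]$ and $Y^u_{-1}=0$. For $t$ less than the depth of $u$, the vector $Y^u_t$ depends only on the state of the ancestor of $u$ at depth $t$. From the depth of $u$ onwards, it is the unit vector of $\varphi(u)$. Define
$$\mu_u(t)=\mathbb E\,\|Y^u_t-Y^u_{t-1}\|_2^2 .$$
Martingale increments are orthogonal, so $\sum_{t\le\ell}\mu_u(t)=\mathbb E\|Y_\ell^u\|_2^2$. Thus $\mu_u$ is a probability vector, and it vanishes beyond the depth of $u$. Orthogonality, Cauchy–Schwarz and (3) give
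$$\|\mu_u-\mu_v\|_1\le2\bigl(\mathbb E\|Y^u_{r+1}-Y^v_{r+1}\|_2^2\bigr)^{1/2}\le2\sqrt{2D(u,v)}.\tag{4}$$

### 4.2 Choose a Level for Each Vertex

To *trim* a nonnegative vector is to remove a given amount of mass from one end. Trimming two vectors of equal mass in the same way does not increase their $\ell_1$ distance.

To check this, let $\bar\nu,\bar\nu'$ arise from $\nu,\nu'$ by trimming at the top, and let $i,i'$ be their last support points. By symmetry, assume $(i,\bar\nu(i))\le(i',\bar\nu'(i'))$ lexicographically. Wherever $\bar\nu(t)>\bar\nu'(t)$, we have $t<i'$, so $\bar\nu(t)-\bar\nu'(t)\le\nu(t)-\nu'(t)$. For vectors of equal mass, the distance is twice the sum of the positive differences.

The next lemma adapts the heavy-path recursion for private interior points of Kaplan et al. [16] and Cohen et al. [8].

**Lemma 7.** *There are a number $\eta=\Omega((1+\log^*r)^{-3})$ and an efficiently computable random map $\iota$ from probability vectors on $\{0,\dots,r+1\}$ to integers such that, for every $\mu$:*

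1. *$\iota(\mu)$ always lies between the first and last support points of $\mu$;*
2. *with probability at least $1/2$, all $\mu'$ with $\|\mu-\mu'\|_1\le\eta$ satisfy $\iota(\mu')=\iota(\mu)$.*

*Proof.* We use a recursion that pads its domain to size $2^b$ and passes to the domain $\{0,\dots,b\}$. There is an $s=O(1+\log^*r)$ such that the $s$-th call has a domain of at most four points. Put $\gamma=1/(20s)$ and $\eta=\gamma^3$. Each call has its own independent thresholds $\tau,\tau'$, uniform in $[\gamma,2\gamma]$. These thresholds are shared by all inputs.

A call views its domain as the leaves of a complete binary tree. The *balance* of a leaf is its mass. The balance of an inner node is the smaller of the masses of its children. A node is *heavy* if its mass is at least $\tau$.

- If some node has balance at least $\tau$, take the first one in a fixed order. Return it if it is a leaf, and otherwise return the first leaf of its right child.
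- Otherwise, the heavy nodes form a path from the root, ending at an inner node of mass less than $2\tau$. Let $z$ be the first leaf below that node. Move the mass of each leaf $y$ to the depth $\pi_z(y)$ of the lowest common ancestor of $y$ and $z$. Trim $5\gamma$ from both ends and recurse, obtaining $j$. Let $J$ be the heavy node at depth $j+1$. Return the first leaf of $J$ if the mass to the left of $J$ is at least $\tau'$, and the last leaf of $J$ otherwise.

The mass stays above $1/2$ in the first $s$ calls. So the recursion stops by call $s$, where some leaf has mass greater than $1/8>\tau$.

*Property 1.* This is clear in the first case. In the second case, induction shows that each of the conditions $\pi_z\ge j$ and $\pi_z\le j$ holds on mass greater than $5\gamma$. The ancestor of $z$ at depth $j$ thus has mass greater than $5\gamma>2\tau$. It has a heavy child $J$, which contains $z$ and has mass greater than $3\gamma$. The mass outside $J$ exceeds $5\gamma$. So there is mass both inside $J$ and beyond the end of $J$ that we return.

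*Property 2.* Consider the run on $\mu$. A call is *unlucky* if some balance is within $\eta$ of $\tau$, or if the mass to the left of $J$ is within $\eta$ of $\tau'$. At most $2/\gamma$ leaves and $2/\gamma$ inner nodes have balance at least $\gamma/2$. Also, $\tau$ is independent of the input of its call, and $\tau'$ is independent of that input and of $J$. So the probability that some call is unlucky is at most
$$s\Bigl(\frac4\gamma+1\Bigr)\frac{2\eta}\gamma\le\frac12.$$

Suppose that no call is unlucky. We show, by induction from the last call, that a call with input $\nu$ gives the same answer on every $\nu'$ of equal mass within distance $\eta$. The same nodes have balance at least $\tau$ for both inputs, which settles the first case.

In the second case, let $w$ be the deepest node with $\nu$-mass at least $\tau+\eta$. It is heavy for both inputs, so both chosen leaves $z,z'$ lie below it. Its mass is less than $2\tau+2\eta\le5\gamma$ for both inputs. The maps $\pi_z$ and $\pi_{z'}$ agree outside $w$, and both take larger values inside $w$ than outside. Hence all mass inside $w$ is trimmed away, and we may use $\pi_z$ for both inputs.

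Neither applying $\pi_z$ nor trimming increases the distance. By induction, both recursive calls return the same $j$. The node $J$ has $\nu$-mass greater than $3\gamma$, so it is heavy for $\nu'$ too. Finally, the comparison with $\tau'$ has the same outcome for both inputs. ∎

Let $\nu_u$ be obtained from $\mu_u$ by trimming mass $5/6$ from the bottom and multiplying by 6. The *level* of $u$ is $\ell(u)=\iota(\nu_u)$, with $\iota$ independent of $\varphi$. For every outcome of $\iota$, the level is at most the depth of $u$, and
$$\mathbb E_\varphi\|Y^u_{\ell(u)}\|_2^2\ge5/6.\tag{5}$$

Put $R=\eta^2/288$. As usual for padded partitions (see [19]), define
$$\beta(u)=\min\Bigl(1,\ \frac1R\min_{v:\,\ell(v)\ne\ell(u)}D(u,v)\Bigr).$$
By (4), $D(u,v)\le R$ implies $\|\nu_u-\nu_v\|_1\le\eta$. So $\beta(u)=1$ with probability at least $1/2$.

### 4.3 Select the Predictable Vertices

We want to keep $u$ only if $Y^u_t(\varphi(u))>2/3$ for all $t\ge\ell(u)$. The next lemma lets us do this while treating nearby vertices alike. Its last step is the argument of Crandall and Tartar [10].

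**Lemma 8.** *Fix $\ell\in\{0,\dots,r+1\}$. For an $\mathcal F_{r+1}$-measurable variable $Z\le1$, put $Z_t=\mathbb E[Z\mid\mathcal F_t]$ and*
$$W_\ell(Z)=Z^+\prod_{t=\ell}^{r}\frac{Z_t^+}{\mathbb E[Z_{t+1}^+\mid\mathcal F_t]},\qquad\text{where }0/0=0.$$
*Then $0\le W_\ell(Z)\le1$, and $W_\ell(Z)>0$ implies $Z_t>0$ for all $t\ge\ell$. Moreover, for any two such variables,*
$$\mathbb E\,W_\ell(Z)=\mathbb E\,Z_\ell^+\qquad\text{and}\qquad\mathbb E|W_\ell(Z)-W_\ell(Z')|\le\mathbb E|Z-Z'|.$$

*Proof.* Each fraction lies in $[0,1]$ by Jensen's inequality, and it vanishes if $Z_t\le0$. Downward induction on $\ell$ gives $\mathbb E[W_\ell(Z)\mid\mathcal F_\ell]=Z_\ell^+$.

Put $A=\mathbb E[Z_{t+1}^+\mid\mathcal F_t]$ and $A'=\mathbb E[(-Z_{t+1})^+\mid\mathcal F_t]$. The fraction with index $t$ equals $(1-A'/A)^+$ if $A>0$, and 0 otherwise. So $W_\ell$ is monotone in $Z$, and therefore
$$|W_\ell(Z)-W_\ell(Z')|\le W_\ell(\max(Z,Z'))-W_\ell(\min(Z,Z')).$$
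By the formula for the mean, the right side has expectation at most $\mathbb E|Z-Z'|$. ∎

Let $Z^{u,a}=3\cdot\mathbf 1[\varphi(u)=a]-2$ and $W^u=\sum_aW_{\ell(u)}(Z^{u,a})$. Only the term $a=\varphi(u)$ can be nonzero, so $W^u\le1$. Every probability vector $Y$ satisfies $\max_aY(a)\ge\|Y\|_2^2$. Hence (5) gives
$$\mathbb E_\varphi W^u=\sum_a\mathbb E_\varphi\bigl(3Y^u_{\ell(u)}(a)-2\bigr)^+\ge3\cdot\tfrac56-2=\tfrac12.\tag{6}$$

**Algorithm `nested_CC`**

Input: a labeled graph $G$ with an $(r,k)$-decomposition.

Output: a clustering of $G$.

1. Solve the linear program of Section 4.1. Cluster each leaf with the 3-approximation for complete graphs [24].
2. Repeat the following trial independently until every vertex has a group.
   - (a) Sample $\varphi$, $\iota$ and a uniform $\xi\in[0,1)$ independently. Call $u$ *selected* if $\xi<\beta(u)W^u$.
   - (b) Put each selected vertex $u$ without a group into the group indexed by the current trial, the label $\varphi(u)$, and the ancestor of $u$ at depth $\ell(u)$.
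3. Call a group *local* if its label is $\bot$ or its node is a leaf. Output each nonlocal group as a cluster. The vertices of local groups all lie in leaves; partition them according to the clusterings from Step 1.

**Theorem 2.** *Given an $(r,k)$-decomposition, Algorithm `nested_CC` runs in expected time $2^{O(kr\log(kr+1))}\mathrm{poly}(n)$. Its expected number of mistakes is $O((1+\log^*r)^6)\cdot\mathrm{opt}(G)$.*

*Proof.* Each node has at most $(kr)^{kr}$ states, and $\mu_u$ and $W^u$ can be computed from the variables along the root path of $u$. By (6) and Lemma 7, each trial selects a given vertex with probability at least $1/4$. So the expected number of trials is $O(\log n)$, which gives the running time.

A mistake between two vertices of local groups is also a mistake of a leaf clustering. There are at most $3\,\mathrm{opt}(G)$ of these. Every other mistake is a positive edge between different groups or a negative edge inside a nonlocal group.

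*Positive edges.* Let $e=uv$ be positive and write $D=D(u,v)\le2L_e$. A trial *splits* $e$ if it selects at least one end but does not select both with the same label and level. Condition on $\iota$.

If $\ell(u)\ne\ell(v)$, then $\beta(u),\beta(v)\le D/R$, so the trial splits $e$ with probability at most $D/R$. If $\ell(u)=\ell(v)$, then $|\beta(u)-\beta(v)|\le D/R$. In this case, Lemma 8 and (3) also give
$$\mathbb E|W^u-W^v|\le\sum_a\mathbb E|Z^{u,a}-Z^{v,a}|\le6D.$$
The labels differ with probability at most $D$. So in both cases the trial splits $e$ with probability at most $(7+1/R)D$.

Since $u$ and $v$ lie on one root path, equal levels give equal ancestors. Thus $u$ and $v$ end in different groups only if the first trial that selects either of them splits $e$. This has probability at most $8(7+1/R)L_e$.

*Negative edges.* Let $e=uv$ be negative, and let $x$ be the node in the definition of $L_e$, at depth $t$. Suppose a trial puts $u$ and $v$ in one nonlocal group, with label $a$. Then $a\in V_x$ and $\ell(u)=\ell(v)\le t$. By Lemma 8, both $Y^u_t(a)$ and $Y^v_t(a)$ exceed $2/3$. On the other hand,
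$$L_e=\mathbb E\sum_{a\in V_x}\bigl(Y^u_t(a)+Y^v_t(a)-1\bigr)^+.$$
So in each trial, a label in $V_x$ with both probabilities above $2/3$ exists with probability at most $3L_e$. The expected number of trials until $u$ is selected is at most 4. Hence $e$ lies in a nonlocal group with probability at most $12L_e$.

Finally, $\sum_eL_e\le\mathrm{opt}(G)$ and $1/R=O((1+\log^*r)^6)$. ∎

## 5 Conclusion

The constant-factor approximation of Zhou, Zhang and Guo extends to any fixed number of deletion rounds, when the deletions are given. Under the UGC, and unless P = NP, the factor must grow with the number of rounds, even if the degree of the running time may grow as well. The threshold lies between $\Omega((\log^*r)^{1/2})$ and $O((\log^*r)^6)$, and we have not determined the exponent.

For Multicut on graphs of fixed treewidth $w$, the gap is wider. Theorem 1 gives Unique-Games hardness within $\Omega(\sqrt{\log^*w})$, while the best factor we know is $O(\log w)$ [12]. It would be interesting to know whether an iterated logarithm is the answer there too.
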